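# Euclidean methods for finding antiderivatives of cyclically monotone operators with infinite graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

For cyclically monotone operators with finite graph, Bauschke, Lucet and Wang removed the base point from Rockafellar's antiderivative. We ask whether this can be done for arbitrary graphs in a Hilbert space $X$: can an antiderivative be assigned to every operator so that its subdifferential transforms correctly under Euclidean motions?

On the line there is an explicit method. If $2\le\dim X<\infty$, such methods exist and may be chosen primal-dual symmetric, but no Borel method commutes even with translations. When the axiom of choice is replaced by dependent choice and determinacy, no method does. If $\dim X=\infty$, no such method exists: an operator can be invariant under a group of motions and have no invariant maximal cyclically monotone extension. For a nonisometric linear group, this happens already in $\mathbb R^3$. In contrast, every Hilbert space admits an explicit primal-dual symmetric method that commutes with linear isometries.

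**2020 Mathematics Subject Classification:** Primary 47H05; Secondary 03E15, 26B25, 52A41.

**Keywords:** Antiderivative, Borel determinacy, cyclically monotone operator, equivariant extension, Fitzpatrick function, proximal average, quasimorphism, Rockafellar function.

## 1 Introduction

Throughout, $X$ is a real Hilbert space and $\Gamma$ is the set of proper lower semicontinuous convex functions on $X$. An operator $A\colon X\rightrightarrows X$ is *cyclically monotone* if

$$\sum_{i=0}^n\langle a_{i+1}-a_i,a_i^*\rangle\le0\tag{1}$$

whenever $(a_0,a_0^*),\dots,(a_n,a_n^*)\in\operatorname{gra}A$ and $a_{n+1}=a_0$. An *antiderivative* of $A$ is a function $f\in\Gamma$ with $\operatorname{gra}A\subseteq\operatorname{gra}\partial f$.

By Rockafellar's theorem [15], the maximal cyclically monotone operators are the operators $\partial f$ with $f\in\Gamma$, and $\partial f$ determines $f$ up to a constant. To construct an antiderivative, one fixes a *base point* $(a_0,a_0^*)\in\operatorname{gra}A$ and lets $R_{A,a_0}(x)$ be the supremum of the sums in (1) with $a_{n+1}=x$. The result does not depend on $a_0^*$ [3, Corollary 3.6], but in general even its subdifferential depends on $a_0$.

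For finite graphs, Bauschke, Lucet and Wang [3] eliminated this dependence by maximizing or averaging over all base points. Applying the proximal average, they then obtained methods that respect Fenchel conjugation. For infinite graphs, the supremum can be identically $+\infty$ [3, Remark 3.17], and there is no obvious average. One could select a base point with the help of the origin, but this only transfers the privilege to the origin. We therefore ask for a method that singles out no point of the space.

Let $\mathcal C$ be the set of cyclically monotone operators with nonempty closed graph. (Closing a graph does not change its antiderivatives.) A *method* $\mathfrak m$ assigns an antiderivative $\mathfrak m_A$ to each $A\in\mathcal C$. It is *primal-dual symmetric* if $\mathfrak m_{A^{-1}}=\mathfrak m_A^*$ for all $A$. A *motion* is a map

$$g\colon X\times X\to X\times X\colon(x,x^*)\mapsto(Ux+b,\;Ux^*+b^*),\tag{2}$$

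where $U$ is a surjective linear isometry. It is a *translation* if $U=\operatorname{Id}$, and *linear* if $b=b^*=0$. Motions act on operators through their graphs. We say that $\mathfrak m$ *commutes with* $g$ if

$$(\forall A\in\mathcal C)\qquad\partial\mathfrak m_{gA}=g\,\partial\mathfrak m_A,\tag{3}$$

and that $\mathfrak m$ is *Euclidean* if it commutes with all motions. Additive constants play no role in (3). On finite graphs, the method of [3, Example 4.20] is Euclidean. This leads to our question.

*Is there a Euclidean method for all cyclically monotone operators, and can it be given by a formula?*

As a generous interpretation of "formula" when $\dim X<\infty$, call $\mathfrak m$ *Borel* if $A\mapsto\operatorname{Prox}(\mathfrak m_A)(y)$ is measurable for every $y\in X$. Here $\mathcal C$ carries the Effros $\sigma$-algebra, generated by the sets $\{A\mid\operatorname{gra}A\cap O\ne\emptyset\}$ with $O$ open. The answer depends on the dimension.

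- If $\dim X=1$, there is a Borel, Euclidean, primal-dual symmetric method.
- If $2\le\dim X<\infty$, there is a Euclidean primal-dual symmetric method, but no Borel method commutes with all translations.
- If $\dim X=\infty$, there is no Euclidean method.

Ordinary monotonicity behaves differently. Bauschke and Wang [4] gave an explicit maximal monotone extension of every monotone operator on a reflexive space, and their formula has no base point. Cavagnari, Savaré and Sodini [7] used it to construct extensions invariant under any group of linear isometries. We obtain the cyclically monotone counterpart of their existence result in Hilbert space, and we show that it fails for affine isometries.

Borel translation-equivariant solutions of problems in complex analysis and PDE were studied by Slutsky, Sodin and Wennman [16]. Our Borel obstruction comes from the determinacy method of Marks [13], in the hyperfinite form developed in [8] and [5]. Our contribution is to realize that obstruction by cyclically monotone operators in the plane. As we recall it, the related idea of stretching a hyperfinite forest to obtain a counterexample of polynomial growth was used by Bernshteyn and Weilacher for fractional matchings.

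The paper is arranged as follows. Section 2 uses the Fitzpatrick function of infinite order to attach a method to each point of $X$ (Theorem 2.3). Section 3 treats the line (Example 3.1) and averages these methods (Theorems 3.2 and 3.3). Section 4 constructs invariant operators without invariant extensions (Theorems 4.1 and 4.2). Section 5 proves our main result, on Borel methods (Theorem 5.7).

We write $q:=\frac12\|\cdot\|^2$ and $\operatorname{Prox}(f):=(\operatorname{Id}+\partial f)^{-1}$, and $B(z,r)$ denotes an open ball. The axiom of choice is assumed unless we say otherwise.

## 2 Methods with a distinguished point

**Fact 2.1 (Moreau)** [14] *For $T\colon X\to X$, the following are equivalent.*

(i) *$T=\operatorname{Prox}(f)$ for some $f\in\Gamma$.*

(ii) *$T$ is nonexpansive and cyclically monotone.*

(iii) *$2T-\operatorname{Id}$ is nonexpansive and is the gradient of a $C^1$ function.*

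*Moreover, every $f\in\Gamma$ satisfies $\operatorname{Prox}(f^*)=\operatorname{Id}-\operatorname{Prox}(f)$ and $\min(f+q)+\min(f^*+q)=0$.*

To define a method, it therefore suffices to give proximal mappings $T_A$ such that

$$(\forall(a,a^*)\in\operatorname{gra}A)\qquad T_A(a+a^*)=a.\tag{4}$$

We then determine $\mathfrak m_A$ by $\operatorname{Prox}(\mathfrak m_A)=T_A$ and $\min(\mathfrak m_A+q)=0$. By Fact 2.1, this method is primal-dual symmetric provided that

$$T_{A^{-1}}=\operatorname{Id}-T_A.\tag{5}$$

For $g$ as in (2), put $\hat gy:=Uy+b+b^*$. For any method, with $T_A=\operatorname{Prox}(\mathfrak m_A)$, condition (3) reads

$$T_{gA}(\hat gy)=UT_Ay+b.\tag{6}$$

Given $A\in\mathcal C$, let $\Phi_A(x,x^*)$ be the supremum of the sums in (1) over all $n\ge1$ and all $(a_1,a_1^*),\dots,(a_n,a_n^*)\in\operatorname{gra}A$, with $(a_0,a_0^*)=(x,x^*)$ and $a_{n+1}=x$. Thus $\Phi_A=F_{A,\infty}-\langle\cdot,\cdot\rangle$, where $F_{A,\infty}$ is the Fitzpatrick function of infinite order [2]. Cyclic sums are unchanged by motions. Together with [3, Proposition 2.10], this gives

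$$\Phi_{gA}\circ g=\Phi_A\qquad\text{and}\qquad\Phi_{A^{-1}}(x^*,x)=\Phi_A(x,x^*).\tag{7}$$

**Proposition 2.2** *Let $A\in\mathcal C$ and $z\in X$. Then $x\mapsto\Phi_A(x,z-x)$ has a unique minimizer $p$, and the operator $A_z$ with graph $\operatorname{gra}A\cup\{(p,z-p)\}$ is cyclically monotone.*

*Proof.* Splitting a cycle at its visits to $(x,x^*)$ shows that $\operatorname{gra}A\cup\{(x,x^*)\}$ is cyclically monotone if and only if $\Phi_A(x,x^*)\le0$. The function in question is a supremum of functions of the form $\|x\|^2+\text{affine}$, so it is lower semicontinuous and strongly convex. It is nonpositive at $\operatorname{Prox}(f)(z)$ for any antiderivative $f$ of $A$. Both assertions follow. ∎

We now apply the construction of [3, Theorem 4.15] to $A_z$ and its new point.

**Theorem 2.3** *With the notation of Proposition 2.2, set*

$$T_A^z:=\tfrac12\operatorname{Prox}(R_{A_z,p})+\tfrac12\big(\operatorname{Id}-\operatorname{Prox}(R_{(A_z)^{-1},z-p})\big).\tag{8}$$

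*Then the following hold.*

(i) *For each $z$, the mappings $T_A^z$ are proximal mappings satisfying (4) and (5).*

(ii) *$T_{gA}^{\hat gz}(\hat gy)=UT_A^zy+b$ for every motion $g$.*

(iii) *If $\dim X<\infty$, then $(A,z,y)\mapsto T_A^zy$ is Borel.*

*Proof.* (i): The two mappings averaged in (8) are proximal mappings satisfying (4). By Fact 2.1(ii), so is their average. By (7), replacing $A$ with $A^{-1}$ replaces $p$ with $z-p$ and $A_z$ with its inverse. This yields (5).

(ii): By (7), $(gA)_{\hat gz}=gA_z$, and the new point is $g(p,z-p)$. The definition of the Rockafellar function gives

$$R_{gA_z,Up+b}(Ux+b)=R_{A_z,p}(x)+\langle U(x-p),b^*\rangle.$$

Hence the first mapping in (8) transforms as claimed. Interchanging $b$ and $b^*$ gives the same conclusion for the second.

(iii): There are countably many Borel selections $\mathcal C\to X\times X$ whose values at each $A$ are dense in $\operatorname{gra}A$ [10, Theorem 12.13]. Hence $p$, and then each proximal point in (8), minimizes a proper function $\sup_k(\gamma\|\cdot\|^2+\ell_k)$, where $\gamma\in\{1,\frac12\}$ and the $\ell_k$ are affine with Borel coefficients.

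Let $x_n$ and $\mu_n$ be the minimizer and minimum value when only $k\le n$ are used. Then $x_n$ depends continuously on the coefficients, $(\mu_n)$ is bounded above, and $\gamma\|x_m-x_n\|^2\le\mu_m-\mu_n$ for $m\ge n$. So $(x_n)$ converges, and its limit minimizes the full supremum. That minimizer is therefore Borel. ∎

**Corollary 2.4** *In every Hilbert space, the following hold.*

(i) *There is a primal-dual symmetric method that commutes with all linear motions. It is Borel if $\dim X<\infty$.*

(ii) *If $A\in\mathcal C$ is invariant under a group of linear motions, then so is some maximal cyclically monotone extension of $A$.*

(iii) *On the operators with bounded graph, there is a Euclidean primal-dual symmetric method.*

*Proof.* For (i) and (ii), take $z=0$. For (iii), let $z$ be the center of the smallest closed ball containing $\operatorname{ran}(\operatorname{Id}+A)$. ∎

## 3 Averaging over the distinguished point

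On the line, no averaging is needed.

**Example 3.1** Let $X=\mathbb R$ and $A\in\mathcal C$. Then (4) defines a nondecreasing nonexpansive function on the closed set $\operatorname{ran}(\operatorname{Id}+A)$. Extend it affinely across each bounded complementary interval, and with slope $\frac12$ on each unbounded one. The resulting proximal mappings satisfy (5) and (6). The nearest points of $\operatorname{ran}(\operatorname{Id}+A)$ on either side of $y$, and the prescribed values there, are Borel functions of $A$. So the method is Borel, Euclidean and primal-dual symmetric. It also has the "slope one" property of [3, Corollary 4.26].

In general, Theorem 2.3(i) gives a bound that is uniform in $z$:

$$(\forall(a,a^*)\in\operatorname{gra}A)\qquad\|T_A^zy-a\|\le\|y-a-a^*\|.\tag{9}$$

**Theorem 3.2** *In every Hilbert space, there is a primal-dual symmetric method that commutes with all translations.*

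*Proof.* Since the group $X$ is abelian, there is a translation-invariant mean $M$ on the bounded real functions on $X$. By (9), we may define $T_A$ by

$$(\forall e\in X)\qquad\langle T_Ay,e\rangle=M\big(z\mapsto\langle T_A^zy,e\rangle\big).$$

The properties in Fact 2.1(ii), as well as (4) and (5), pass to the mean. For translations, (6) follows from Theorem 2.3(ii). ∎

**Theorem 3.3** *Suppose that $\dim X<\infty$. Then there is a Euclidean primal-dual symmetric method. Given a Borel probability measure $\mu$ on $\mathcal C$, it can be chosen to be Borel on a Borel set of full $\mu$-measure that is invariant under motions and inversion.*

*Proof.* Let $S_A^ny$ be the Lebesgue average of $T_A^zy$ over $z\in B(0,n)$. The mappings $S_A^n$ are proximal mappings satisfying (4) and (5). By Theorem 2.3(ii), $US_A^ny+b$ is the average of $T_{gA}^z(\hat gy)$ over $z\in B(\hat g0,n)$. The symmetric difference of these two balls has relative volume tending to $0$, so (9) yields

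$$S_{gA}^n(\hat gy)-US_A^ny-b\to0.\tag{10}$$

The pointwise limit of $(S_A^n)$ along a fixed free ultrafilter is therefore a proximal mapping satisfying (4)–(6).

Now let $\mu$ be given. Fix a dense sequence $(y_k)$ in $X$ and a Borel selection $(a_A,a_A^*)\in\operatorname{gra}A$. By (9), the functions

$$A\mapsto\left(2^{-k}\,\frac{S_A^ny_k-a_A}{1+\|y_k-a_A-a_A^*\|}\right)_k$$

form a bounded sequence in $L^2(\mu;\ell^2(X))$. By weak compactness and Mazur's lemma, there are convex combinations $\tilde S^n$ of $S^n,S^{n+1},\dots$, with coefficients independent of $A$, for which these functions converge in norm. After passing to a subsequence, they converge almost everywhere.

By nonexpansiveness, the set of $A$ for which $(\tilde S_A^n)$ converges pointwise is Borel and has full measure. It is invariant because (5) and (10) hold for $\tilde S^n$. It remains to take the ultrafilter limit of $(\tilde S^n)$ in place of $(S^n)$. ∎

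## 4 Invariant operators without invariant extensions

In this section, $G$ is the free group on $\alpha,\beta$, with word metric $d(s,t):=|s^{-1}t|$, and $c:=\alpha\beta\alpha^{-1}\beta^{-1}$. We use a counting quasimorphism of Brooks [6]. Let $\varphi(s)$ be the number of occurrences of $\alpha\beta$ in the reduced word $s$, minus the number of occurrences of $\beta^{-1}\alpha^{-1}$. Then, for $s,t\in G$ and $n\in\mathbb Z$,

$$|\varphi(t)-\varphi(s)|\le d(s,t),\qquad|\varphi(st)-\varphi(s)-\varphi(t)|\le3,\qquad\varphi(c^n)=n.\tag{11}$$

For the middle inequality, write $s=s'r$, $t=r^{-1}t'$ and $st=s't'$ without cancellation. We have $\varphi(r^{-1})=-\varphi(r)$, and each of the three junctions contributes at most $1$ in absolute value.

The next result shows that Corollary 2.4(i) and Theorem 3.2 cannot be combined in infinite dimensions.

**Theorem 4.1** *Suppose that $\dim X=\infty$. Then there is an action of $G$ by motions, and an invariant operator $A\in\mathcal C$, such that no maximal cyclically monotone extension of $A$ is invariant. Consequently, there is no Euclidean method.*

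*Proof.* Let $\mathcal E$ be the edge set of the Cayley tree of $G$, with edges oriented from $s$ to $s\alpha$ and to $s\beta$. Identify $\ell^2(\mathcal E)\oplus\ell^2(G)$ with a closed subspace of $X$, and let $(e_s)$ be the standard basis of $\ell^2(G)$. Left multiplication by $r\in G$ permutes both standard bases. This defines a linear isometry $U_r$ of $X$, equal to the identity on the orthogonal complement.

Let $b_s\in\ell^2(\mathcal E)$ be the signed indicator of the path from $1$ to $s$. This is the usual embedding of a tree in Hilbert space, and

$$b_{rs}=U_rb_s+b_r,\qquad\|b_s-b_t\|^2=d(s,t).$$

Thus $\rho_rx:=U_rx+b_r$ defines an action on $X$, and $g_r:=(\rho_r,\rho_r)$ defines an action by motions. Put

$$x_s:=b_s+e_s,\qquad x_s^*:=x_s+\tfrac{19}2e_{sc^4},\qquad\operatorname{gra}A:=\{(x_s,x_s^*)\mid s\in G\}.$$

This graph is a single orbit. It is closed, because $\|x_t-x_s\|^2=d(s,t)+2$ for $t\ne s$. Since $|c^4|=16$, we have for $t\ne s$

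$$\langle x_t-x_s,x_s^*\rangle=q(x_t)-q(x_s)+\begin{cases}\frac12,&\text{if }t=sc^4;\\-\frac12d(s,t)-1,&\text{otherwise.}\end{cases}\tag{12}$$

By (11), the last term is at most $\frac12(\varphi(t)-\varphi(s))$ in both cases. Summing around a cycle shows that $A\in\mathcal C$.

Suppose that $f$ is an antiderivative of $A$ and that $\partial f$ is invariant. Since $g_r\partial f=\partial(f\circ\rho_r^{-1}+\langle b_r,\cdot\rangle)$, the function $f\circ\rho_r-f-\langle b_r,\rho_r(\cdot)\rangle$ is constant on $\operatorname{dom}f$. The same holds for $q$ in place of $f$. Hence $k:=f-q$ satisfies $k\circ\rho_r=k+\chi(r)$ for some $\chi(r)\in\mathbb R$. The map $\chi$ is a homomorphism, so it vanishes on the commutator $c$. Therefore $k(x_{c^4})=k(x_1)$. But (12) and the subgradient inequality give $k(x_{c^4})\ge k(x_1)+\frac12$, a contradiction.

Finally, for a Euclidean method, (3) would make $\partial\mathfrak m_A$ invariant. ∎

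By Theorem 3.3, no such example exists for motions in finite dimensions. However, cyclic monotonicity is also preserved by $(x,x^*)\mapsto(Ex,(E^{-1})^*x^*)$ for every invertible linear $E$. For these symmetries, three dimensions suffice.

**Theorem 4.2** *Suppose that $\dim X=3$. Then some $A\in\mathcal C$ is invariant under a group of maps $(x,x^*)\mapsto(Ex,(E^{-1})^*x^*)$ that leaves no maximal cyclically monotone extension of $A$ invariant.*

*Proof.* Let $X$ be the space of symmetric $2\times2$ matrices, on which $SL_2(\mathbb R)$ acts by $r\cdot x:=rxr^{\mathsf T}$. The positive definite matrices of determinant $1$ form a hyperbolic plane $\mathbb H$. Realize $G$ as a convex cocompact Fuchsian group whose quotient is a torus with one funnel, with $c$ representing the simple closed geodesic around the funnel. Let $\Lambda$ be the axis of $c$, and fix $o\in\Lambda$.

We use two standard properties of this realization. First, the orbit map $s\mapsto s\cdot o$ is bi-Lipschitz onto its image. Second, $\Lambda$ has a neighborhood $N$ of constant width whose translates $s\cdot N$ are pairwise disjoint as $s$ runs through a set of representatives of $G/\langle c\rangle$.

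By (11), the function $s\cdot o\mapsto\varphi(s)$ has a Lipschitz extension to $\mathbb H$. Convolve it with a smooth, compactly supported, radial probability kernel. The resulting function $\psi$ has bounded first and second covariant derivatives, and $\psi(s\cdot o)-\varphi(s)$ is bounded.

On $N$, let $\tau$ be the Fermi coordinate along $\Lambda$, scaled so that $\tau(o)=0$ and $\tau(c\cdot x)=\tau(x)+1$. For each representative $s$, put $\tau_s(x):=\varphi(s)+\tau(s^{-1}\cdot x)$ on $s\cdot N$. Every point of $s\cdot N$ is within a fixed distance of some $sc^n\cdot o$. So (11) shows that $\tau_s-\psi$ is bounded, uniformly in $s$.

Using a fixed cutoff function of the distance to $s\cdot\Lambda$, we interpolate between $\tau_s$ and $\psi$. This gives a smooth function $k$ on $\mathbb H$, with bounded first and second covariant derivatives, that equals $\tau_s$ near $s\cdot\Lambda$ for every representative $s$.

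Extend $k$ to the positive definite cone by homogeneity of degree $0$, and set $f:=-\log\det+\varepsilon k$. The Euclidean Hessians of $x\mapsto k(r\cdot x)$ at the identity matrix are bounded uniformly in $r\in SL_2(\mathbb R)$, while the Hessian of $-\log\det$ there is positive definite. Together with the dilations, $SL_2(\mathbb R)$ acts transitively on the cone and changes $-\log\det$ only by constants. Hence $f$ is convex for small $\varepsilon>0$.

Let $A$ be the restriction of $\nabla f$ to the closed set $G\cdot\Lambda$. For $r\in G$, the function $x\mapsto f(r\cdot x)-f(x)$ is locally constant near this set, so $A$ is invariant. If $\tilde f$ is any antiderivative of $A$, summing subgradient inequalities over fine partitions of $\Lambda$ gives

$$\tilde f(c\cdot o)-\tilde f(o)=f(c\cdot o)-f(o)=\varepsilon.$$

If $\partial\tilde f$ were invariant, then $\tilde f(r\cdot x)=\tilde f(x)+\chi(r)$ for a homomorphism $\chi\colon G\to\mathbb R$. This would give $\varepsilon=\chi(c)=0$. ∎

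## 5 Borel methods

We shall draw a 3-regular tree in the plane and place an operator along the drawing. Every antiderivative will make each vertex choose an incident edge, with no edge chosen twice. We first describe a family of trees on which such a choice cannot be Borel.

Let $W:=\langle\alpha_0,\alpha_1,\alpha_2\mid\alpha_0^2=\alpha_1^2=\alpha_2^2=1\rangle$. Let $\mathbb T$ be the tree on $W$ with edges $\{w,w\alpha_j\}$ of *color* $j\in\mathbb Z_3$.

Fix strings $s_n\in\{0,1\}^n$, $n\ge0$, such that for every $j$, each finite binary string is extended by some $s_n$ with $n\equiv j\pmod3$. Let $K$ be the graph on $\{0,1\}^{\mathbb N}$ with edges $\{s_n0\xi,s_n1\xi\}$ of *level* $n$ and color $n\bmod3$. This is the graph $G_0$ of [11]. The same rule defines a graph $K_n$ on $\{0,1\}^n$. Since $K_{n+1}$ consists of two copies of $K_n$ joined by one edge, each $K_n$ is a tree and $K$ is a forest.

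Let $Y$ be the set of sequences all of whose finite modifications meet edges of all three colors. It is a dense $G_\delta$ set. Let $\Omega$ be the Borel set of maps $h\colon W\to Y$ that send each edge of $\mathbb T$ to an edge of $K$ of the same color. Such a map is locally injective, hence injective. Define $\sigma_j\colon\Omega\to\Omega$ by $(\sigma_jh)(w):=h(\alpha_jw)$.

The following result is due to Brandt, Chang, Grebík, Grunau, Rozhoň and Vidnyánszky [5, Section 4], building on [8, 13]. We recall their argument because we also need it under the axiom of determinacy (AD) with dependent choice (DC).

**Fact 5.1** *If $\kappa\colon\Omega\to\mathbb Z_3$ is Borel, then $\kappa(h)=\kappa(\sigma_jh)=j$ for some $h$ and $j$. In ZF + DC + AD, this holds for every map $\kappa$.*

*Proof.* For $x\in Y$ and $j\in\mathbb Z_3$, consider the game $(x,j)$ in which two players build $h\in\Omega$ with $h(1)=x$. In round $n\ge1$, player I defines $h$ on the reduced words of length $n$ that begin with $\alpha_j$. Player II then defines it on the other words of length $n$. Moves are coded by the levels of the edges used. Player II wins if $\kappa(h)=j$.

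These games are determined, and the sets $Y_j:=\{x\mid\text{II has a winning strategy in }(x,j)\}$ have the Baire property. For Borel $\kappa$, see [12] and [5, Proposition 2.2 and Lemma 2.5]. Under AD, all such games are determined and all sets have the Baire property [9, Theorem 33.3].

Winning strategies of I in all three games $(x,j)$ could be run simultaneously, producing $h$ with $\kappa(h)\ne j$ for every $j$. Hence $Y=Y_0\cup Y_1\cup Y_2$, and some $Y_j$ is comeager in a cylinder. By the choice of $(s_n)$, this $Y_j$ contains both ends $x,x'$ of an edge of color $j$.

Let II follow winning strategies in $(x,j)$ and $(x',j)$, building $h$ and $h'$. Let I copy between the games: $h(\alpha_jw):=h'(w)$ and $h'(\alpha_jw):=h(w)$ for $w$ not beginning with $\alpha_j$. Then $h'=\sigma_jh$ and $\kappa(h)=\kappa(h')=j$. ∎

We turn to the geometry. Identify $\mathbb R^2$ with $\mathbb C$ and put $\zeta_j^-:=e^{2\pi ij/3}$ and $\zeta_j^+:=e^{\pi i/3}\zeta_j^-$. These six points form a regular hexagon of side $1$. A *colored tree* is a tree whose edges are colored by $\mathbb Z_3$, with at most one edge of each color at each vertex. A pair $(w,j)$ is *free* if the vertex $w$ has no edge of color $j$.

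**Definition 5.2** A *drawing* of a colored tree consists of a *center* $z_w\in\mathbb R^2$ for each vertex $w$ and the following simple polygonal curves, called *parts*:

- for each $(w,j)$, the *ramp* $[z_w+\zeta_j^+,\,z_w+\zeta_{j+1}^-]$;
- for each ordered pair $(w,w')$ joined by an edge of color $j$, a *wire* from $z_w+\zeta_j^+$ to $z_{w'}+\zeta_j^-$;
- for each free $(w,j)$, two unbounded *leads*, starting at $z_w+\zeta_j^-$ and $z_w+\zeta_j^+$.

A part *belongs to* $w$ if it ends at one of the points $z_w+\zeta_j^\pm$. Let $d(P,P')$ be the least tree distance between vertices to which $P$ and $P'$ belong. We require the following.

(D1) Only parts belonging to $w$ meet $B(z_w,3)$, and each such wire or lead meets this disc in a radial segment.

(D2) Distinct parts satisfy $\operatorname{dist}(P,P')\ge\max\{1,d(P,P')\}$, unless one is a ramp and the other is a wire or lead sharing an endpoint with it.

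(D3) If the tree is finite, then outside some disc centered at $0$ the drawing consists of radial half-lines, one for each lead. For each free pair, its $+$ lead comes immediately after its $-$ lead in counterclockwise order.

A single vertex has a drawing with center $0$ and leads $[1,\infty[\,\zeta_j^\pm$.

**Proposition 5.3 (gluing)** *Let a colored tree $S$ be obtained by joining finite colored trees $S_0,S_1$ by an edge $\{w_0,w_1\}$ of color $j$. Given drawings of $S_0$ and $S_1$, there is a drawing of $S$ in which the centers, ramps and wires of each $S_k$ are merely translated.*

*Proof.* We first make a template. Take disjoint closed unit discs $D_0,D_1$ with centers $o_0,o_1$. In $D_k$, draw the radii in the directions of the leads of $S_k$, and mark their endpoints. By (D3), the counterclockwise arc from the $-$ mark to the $+$ mark of $(w_k,j)$ contains no other mark. Join these two arcs, outside the discs, by a band with polygonal sides.

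The union of the discs and the band is a closed topological disc. Traversed counterclockwise, its boundary leaves each circle at a $-$ mark and enters the other at a $+$ mark. So the two sides of the band pair the marks as Definition 5.2 requires. The remaining marks still occur on this boundary in consecutive pairs $-,+$. Continue them in the exterior by disjoint polygonal curves ending in radial half-lines. This preserves their cyclic order.

We now have finitely many polygonal curves that are disjoint except at $o_0,o_1$, and the unbounded ones have distinct final directions. Hence there is $\gamma>0$ such that $\operatorname{dist}(D_0,D_1)\ge\gamma$, and such that every point of a curve outside the discs is at distance at least $\gamma$ from the other curves and from $o_0,o_1$.

Choose $R$ so that both given drawings are radial outside $B(0,R)$ and all their discs $B(z_w,3)$ lie in $B(0,R)$. Dilate the template by $\lambda>R$. Inside $\lambda D_k$, replace it by the drawing of $S_k$ translated by $\lambda o_k$. The curves match along the circles, and (D1) and (D3) hold.

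To verify (D2), take $y\in P$ and $y'\in P'$ for a pair of parts to which it applies. If $y,y'$ lie in the same disc $\lambda D_k$, the inequality is inherited from $S_k$. If they lie in different discs, then $\|y-y'\|\ge\lambda\gamma$. Otherwise one of them, say $y$, lies on a dilated curve outside both discs. Then $y'$ lies on another dilated curve or within $R$ of some $\lambda o_k$, so $\|y-y'\|\ge\lambda\gamma-R$. It suffices to choose $\lambda$ so that $\lambda\gamma-R$ is at least the number of vertices of $S$. ∎

**Proposition 5.4** *There are drawings $\mathcal D_h$ of $\mathbb T$, for $h\in\Omega$, with centers $z_w(h)$ and $z_1(h)=0$, such that the following hold.*

(i) *Each center and each part is a Borel function of $h$ with countably many values.*

(ii) *$\mathcal D_{\sigma_jh}$ is obtained from $\mathcal D_h$ by translating by $-z_{\alpha_j}(h)$ and renaming each vertex $w$ as $\alpha_jw$.*

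(iii) *Every bounded set meets only finitely many parts of $\mathcal D_h$.*

*Proof.* By recursion on $n$, choose a drawing of each subtree of $K_n$ that is a colored tree. For $n=0$, use the drawing of a single vertex. If such a subtree of $K_{n+1}$ lies in one copy of $K_n$, keep the drawing already chosen. Otherwise, apply Proposition 5.3 to the drawings of its two halves.

For $h\in\Omega$, let $W_n(h)$ be the set of $w$ such that $h(w)$ and $h(1)$ differ only in their first $n$ digits. The sequences that differ from $h(1)$ only in these digits span a copy of $K_n$. Since $h$ embeds $\mathbb T$ in the forest $K$, the set $W_n(h)$ is a finite subtree of $\mathbb T$, and truncating $h$ identifies it with a subtree of $K_n$. Give $W_n(h)$ the corresponding drawing, translated so that $z_1=0$.

The trees $W_n(h)$ increase to $\mathbb T$, and centers, ramps and wires never change once drawn. Together these form a drawing $\mathcal D_h$ of $\mathbb T$.

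At each stage there are only countably many possible truncations, each occurring on a Borel set of $h$. This gives (i). If $n$ exceeds the level of $\{h(1),h(\alpha_j)\}$, then $h$ and $\sigma_jh$ determine the same subtree of $K_n$. This gives (ii). Finally, (iii) follows from (D2). ∎

Let $E_h$ be the union of the parts of $\mathcal D_h$. Define $v_h\colon E_h\to\mathbb R^2$ to be $0$ on the wires. On the ramp $[p,p+e]$ that starts at $p=z_w+\zeta_j^+$, put

$$v_h(p+te):=6t(1-t)\,e\qquad(0\le t\le1).\tag{13}$$

The line integral of $v_h$ along each ramp is $1$. We show next that $v_h$ extends to a gradient.

**Fact 5.5 (Whitney–Glaeser)** (See, e.g., [1].) *There is an absolute constant $C$ with the following property. Let $E\subseteq\mathbb R^2$, and let $u_0\colon E\to\mathbb R$ and $v\colon E\to\mathbb R^2$ satisfy, for all $y,y'\in E$,*

$$\|v(y')-v(y)\|\le M\|y'-y\|,\qquad|u_0(y')-u_0(y)-\langle y'-y,v(y)\rangle|\le M\|y'-y\|^2.\tag{14}$$

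*Then $u_0$ has a $C^1$ extension to $\mathbb R^2$ whose gradient is $CM$-Lipschitz and equals $v$ on $E$.*

**Proposition 5.6** *There is an absolute constant $L$ such that every $v_h$ is the restriction of an $L$-Lipschitz gradient $\nabla u_h$ on $\mathbb R^2$.*

*Proof.* Orient the edges of $\mathbb T$ toward a fixed end, so that each vertex has exactly one outgoing edge. Put $\delta(w,j):=3$ if the edge of color $j$ at $w$ is outgoing, and $\delta(w,j):=-3$ otherwise. Then

$$\sum_j\delta(w,j)=-3\qquad\text{and}\qquad\delta(w\alpha_j,j)=-\delta(w,j).\tag{15}$$

Define $u_0$ at the points $z_w+\zeta_j^\pm$ so that it increases by $\delta(w,j)$ from $z_w+\zeta_j^-$ to $z_w+\zeta_j^+$, and by $1$ along each ramp. The first identity in (15) makes this possible on each hexagon, up to an additive constant.

Choose these constants successively along the tree so that $u_0$ has equal values at the two ends of each wire. By the second identity in (15), the two wires of an edge impose the same condition. Extend $u_0$ as a constant on each wire, and by $u_0(p+te):=u_0(p)+3t^2-2t^3$ on each ramp.

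We check (14) with $v=v_h$ and $M=14$. This is clear for two points on the same part.

Suppose that $y$ lies on a ramp and $y'$ on a wire, and that these parts share an endpoint $p$. They meet at the angle $2\pi/3$, so (D1) gives $\|y-p\|\le\|y-y'\|$. Moreover,

$$v_h(y')=0,\qquad\|v_h(y)\|\le6\|y-p\|,\qquad|u_0(y)-u_0(y')|\le3\|y-p\|^2.$$

This proves (14) for both orders of $y,y'$.

In the remaining case, (D2) applies to the parts $P\ni y$ and $P'\ni y'$. On the parts belonging to one vertex, $u_0$ varies by at most $6$. Hence

$$|u_0(y')-u_0(y)|\le6\big(1+d(P,P')\big)\le12\|y'-y\|.$$

Since $\|v_h\|\le\frac32$ and $\|y'-y\|\ge1$, (14) follows. Now apply Fact 5.5. ∎

For $\eta>0$, let $\mathcal C_\eta$ consist of those $A\in\mathcal C$ whose graph has finitely many points in each bounded set, and which have an everywhere differentiable antiderivative $f$ such that $\nabla f-\operatorname{Id}$ is $\eta$-Lipschitz. This class is invariant under translations. Our main result holds even for methods defined only on $\mathcal C_\eta$.

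**Theorem 5.7** *Suppose that $2\le\dim X<\infty$, and let $\eta>0$. Then the following hold.*

(i) *No Borel method on $\mathcal C_\eta$, and hence none on $\mathcal C$, commutes with all translations.*

(ii) *In ZF + DC + AD, no method on $\mathcal C_\eta$ commutes with all translations.*

*Proof.* Regard $\mathbb R^2$ as a subspace of $X$, and extend $u_h$ to $X$ by composing it with the orthogonal projection. Choose $\varepsilon\in\,]0,1[$ with $2\varepsilon/(1-\varepsilon)\le\eta$, and put $\theta:=\varepsilon/L$.

Divide each part of $\mathcal D_h$, of length $\ell$, into $\lceil4\ell^2/\theta\rceil$ arcs of equal length. Let $Z_h$ be the set of endpoints of these arcs, and define

$$\operatorname{gra}A_h:=\Big\{\big(\tfrac12(y+\theta v_h(y)),\ \tfrac12(y-\theta v_h(y))\big)\ \Big|\ y\in Z_h\Big\}.\tag{16}$$

By Fact 2.1, $T:=\frac12(\operatorname{Id}+\theta\nabla u_h)$ equals $\operatorname{Prox}(f)$ for some $f\in\Gamma$, and $f$ is an antiderivative of $A_h$. Since $\theta\nabla u_h$ is $\varepsilon$-Lipschitz, $T$ is bijective and $T^{-1}$ is $2/(1-\varepsilon)$-Lipschitz. Thus $\nabla f-\operatorname{Id}=-\theta\nabla u_h\circ T^{-1}$ is $\eta$-Lipschitz. With Proposition 5.4(iii), this shows that $A_h\in\mathcal C_\eta$.

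By Proposition 5.4(i), the map $h\mapsto A_h$ is Borel. By Proposition 5.4(ii), $A_{\sigma_jh}$ is the translate of $A_h$ by $-\frac12\big(z_{\alpha_j}(h),z_{\alpha_j}(h)\big)$. Note that the end chosen in Proposition 5.6 does not enter the definition of $A_h$.

Suppose that $\mathfrak m$ commutes with all translations, and set $V_h:=2\operatorname{Prox}(\mathfrak m_{A_h})-\operatorname{Id}$. This is a nonexpansive gradient. By (4), it equals $\theta v_h$ on $Z_h$. By (6),

$$V_{\sigma_jh}(y)=V_h\big(y+z_{\alpha_j}(h)\big).\tag{17}$$

On a part of length $\ell$ divided into $N$ arcs, every point is within $\ell/(2N)$ of $Z_h$. Both $V_h$ and $\theta v_h$ are nonexpansive, so $\|V_h-\theta v_h\|\le\ell/N$ on that part. Their line integrals along it therefore differ by at most $\ell^2/N\le\theta/4$. Thus the integral of $V_h$ is at least $3\theta/4$ along each ramp, and at most $\theta/4$ in absolute value along each wire.

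Let $\Delta_j(h)$ be the line integral of $V_h$ from $\zeta_j^-$ to $\zeta_j^+$. The integral of a gradient around the hexagon centered at $0$ vanishes. Hence $\sum_j\Delta_j(h)\le-9\theta/4$, and so

$$\min_j\Delta_j(h)\le-\tfrac34\theta.\tag{18}$$

By (17), $\Delta_j(\sigma_jh)$ is the integral of $V_h$ from $z_{\alpha_j}(h)+\zeta_j^-$ to $z_{\alpha_j}(h)+\zeta_j^+$. This segment, the segment from $\zeta_j^-$ to $\zeta_j^+$, and the two wires of the edge $\{1,\alpha_j\}$ form a closed oriented curve. Therefore

$$|\Delta_j(h)+\Delta_j(\sigma_jh)|\le\tfrac12\theta.\tag{19}$$

Let $\kappa(h)$ be the first $j\in\{0,1,2\}$ that minimizes $\Delta_j(h)$. By (18) and (19), we never have $\kappa(h)=\kappa(\sigma_jh)=j$.

If $\mathfrak m$ is Borel, then each $\Delta_j$ is Borel, being a limit of Riemann sums. So $\kappa$ is Borel, which contradicts Fact 5.1 and proves (i). The construction of the drawings and of $\kappa$ uses only ZF + DC, so the second assertion of Fact 5.1 proves (ii). ∎

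**Remark 5.8** Suppose that $2\le\dim X<\infty$. If ZF + DC + AD is consistent, then the existence of a Euclidean method cannot be proved in ZF + DC. In this sense, the nonconstructive step in Theorem 3.3 is unavoidable. On the other hand, the last assertion of Theorem 3.3 shows that no single probability distribution on operators detects the obstruction. By Corollary 2.4(i), the obstruction also disappears as soon as one point of the space may be singled out.
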